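# The cost of exact Monte Carlo inference for discrete data regression: missing information and a square-root threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Count and rounded data can be modeled by transforming and rounding a latent Gaussian regression. Given the transformation, the posterior can be sampled without MCMC, but each draw requires an $n$-dimensional truncated normal vector, usually generated by minimax tilting. We determine how many proposals this takes. Two-sided bounds, valid for every data set, express the cost through the conditional variances of the latent data at the posterior mode. With $p$ covariates and independent observations taken in their given order, the cost grows like $n^{\operatorname{tr}(F)/2}$, where $F$ is the fraction of missing information. Sorting by conditional variance is optimal up to a constant factor, and the sorted cost has a phase transition. It is polynomial in $n$ for bounded counts and of order $(\log n)^{p/4}$ for rounded data. For unbounded counts with a Box–Cox transformation of power $\lambda\ge0$, it stays bounded if and only if $\lambda<1/2$. An explicit sampler attains these rates with $O(np)$ operations per proposal and no $n$-dimensional optimization.

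## 1 Introduction

Integer-valued responses are often modeled as coarsened versions of continuous latent data. Kowal and Wu (2021) showed that a broad class of such models admits direct Monte Carlo inference. Their sampler calls the accept–reject algorithm of Botev (2017) in dimension $n$. They describe this step as efficient up to about $n=500$ and advise Gibbs sampling for larger data sets. We ask how the cost of this step grows with $n$, and how it depends on the transformation and rounding operator that the modeler has chosen.

For covariates $x_i\in\mathbb R^p$ and responses $y_i\in\mathbb Z$, the model is
$$
y_i=h\circ g^{-1}(z_i),\qquad z_i=x_i'\theta+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,\sigma^2),\qquad \theta\sim N_p(0,\Omega^{-1}). \tag{1}
$$
The rounding operator $h$ and the increasing transformation $g$ divide the latent line into *cells* $g(\mathcal A_j)$, with $y_i=j$ exactly when $z_i\in g(\mathcal A_j)$. We assume that there are at least two cells and that each is an interval with nonempty interior.

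**Example 1 (rounded data).** Here $g$ is the identity and the cells are $[j-\frac12,j+\frac12)$ for $j\in\mathbb Z$.

**Example 2 (counts).** The cells are $(-\infty,g(1))$ for $j=0$ and $[g(j),g(j+1))$ for $j\ge1$. The Box–Cox family $g(t)=(t^\lambda-1)/\lambda$ contains the logarithmic ($\lambda=0$), square-root ($\lambda=1/2$) and identity ($\lambda=1$) transformations, up to location and scale. For bounded or censored counts, the cells with $j\ge y_{max}$ are merged. Probit regression is the case $y_{max}=1$.

By *cost* we mean the expected number of proposals per accepted draw. We obtain (i) upper and lower bounds on the cost for every data set, (ii) an explicit sampler that satisfies the upper bound, (iii) an ordering of the observations that is nearly optimal among all $n!$ orderings, and (iv) the growth rates in Table 1.

| Response | Given order | Best order |
|---|---|---|
| Binary, bounded or censored counts | $n^{\operatorname{tr}(F)/2}$ | $n^{\gamma+o(1)}$, $\gamma>0$ |
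| Rounded data, or counts with $\lambda>1/2$ | $n^{\operatorname{tr}(F)/2}$ | $(\log n)^{p/4}$ |
| Counts with $\lambda=1/2$ | $n^{\operatorname{tr}(F)/2}$ | $(\log n)^{\nu p/4}$, $0<\nu<1$ |
| Counts with $0\le\lambda<1/2$ | $n^{\operatorname{tr}(F)/2}$ | bounded |

*Table 1: Growth of the cost under model (1), for fixed $p$ and bounded covariates. Every entry is both an upper and a lower bound. Section 4 gives $F$, $\gamma$ and $\nu$ explicitly.*

The last row shows that rejection sampling need not deteriorate with dimension at all. For log-transformed counts, the acceptance probability stays bounded away from zero while the dimension of the truncated normal tends to infinity.

Section 2 discusses earlier work. Section 3 gives the sampler and the finite-sample theory, Section 4 derives the growth rates, and Section 5 discusses their scope. Proofs are collected in Appendix A.

## 2 Related work

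Model (1) was developed by Kowal and Canale (2020), and its selection normal posterior was derived by Kowal and Wu (2021). Durante (2019) treated probit regression in the same spirit, and Anceschi et al. (2023) review the extensions. Exact sampling in all of these conjugate models reduces to a multivariate truncated normal draw.

Sequential proposals for this draw go back to Geweke (1991) and Genz (1992). Botev (2017) added an optimized tilt and proved strong efficiency when the dimension is fixed and the region moves into the tail. His Section 5.3 cautions that these guarantees do not extend to growing dimension, and suggests that success there depends on the probability of the region not decaying too fast. Ridgway (2016) exhibited exponential deterioration of the untilted proposal in a Markov example. Cao and Katzfuss (2023) reduced the cost per proposal by a Vecchia approximation. We know of no published result that determines the growth rate of the number of proposals for regression posteriors.

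The order of the variables is known to matter. Gibson et al. (1994) and Genz and Bretz (2009) give greedy heuristics based on conditional interval probabilities or truncated variances. In sequential imputation, Kong et al. (1994) advise processing the most complete cases first. Botev (2017, Section 2.1) describes optimal ordering, there for estimator variance, as an intractable combinatorial problem. Our ordering follows the same intuition as these heuristics, but it is computed at the posterior mode and comes with a guarantee against every competing order.

The fraction of missing information is classical as the convergence rate of the EM algorithm (Dempster et al., 1977). Here its trace appears as the exponent of an exact sampler. For the complexity of the competing probit Gibbs sampler, see Qin and Hobert (2019) and Ascolani and Zanella (2025).

Our proofs borrow several standard devices: tangent envelopes for log-concave functions (Gilks and Wild, 1992), a Jensen bound of the kind in Botev (2017, Lemma 4.1), telescoping sums of leverages (Lai and Wei, 1982), and the greedy principle for submodular functions (Edmonds, 1970).

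## 3 The cost of exact sampling in finite samples

In this section $X=(x_1,\ldots,x_n)'$, $y$ and $g$ are arbitrary and fixed. The results therefore apply to each draw of $g$ in a semiparametric sampler. We take $\sigma=1$, which amounts to dividing $g$ and $\theta$ by $\sigma$.

Write $I_i=g(\mathcal A_{y_i})$, $\mathcal C=\prod_i I_i$, and
$$
\Sigma=\mathrm I_n+X\Omega^{-1}X',\qquad Q_t=\Omega+\sum_{s\le t}x_sx_s',\qquad Q=Q_n .
$$
A posterior draw is obtained by sampling $z\sim N_n(0,\Sigma)$ truncated to $\mathcal C$, and then $\theta\sim N_p(Q^{-1}X'z,Q^{-1})$.

Before truncation, $z_t$ given $z_1,\ldots,z_{t-1}$ is Gaussian with mean $\mu_t(z)$ and precision $a_t$, where
$$
\mu_t(z)=x_t'Q_{t-1}^{-1}\sum_{s<t}x_sz_s,\qquad a_t=1-\eta_t=\frac{\det Q_{t-1}}{\det Q_t},\qquad \eta_t=x_t'Q_t^{-1}x_t .
$$
Thus $\eta_t$ is the leverage of observation $t$ among the first $t$ observations.

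For a tilt $\tau\in\mathbb R^n$, the proposal $q_\tau$ draws each $z_t$ in turn from $N(\mu_t(z)+\tau_t,1/a_t)$ truncated to $I_t$. Minimax tilting (Botev, 2017) uses the tilt with the smallest rejection constant, so its cost is
$$
N=\frac1{p(y)}\inf_\tau\sup_{z\in\mathcal C}w_\tau(z),\qquad w_\tau(z)=\frac{\phi_n(z;0,\Sigma)}{q_\tau(z)}, \tag{2}
$$
where $p(y)$ is the $N_n(0,\Sigma)$ probability of $\mathcal C$.

We evaluate (2) through the posterior mode $\hat\theta$, which solves a $p$-dimensional concave problem. Define
$$
m_i=\mathbb E(z_i\mid y_i,\hat\theta),\qquad e_i=m_i-x_i'\hat\theta,\qquad v_i=\operatorname{Var}(z_i\mid y_i,\hat\theta)\in(0,1).
$$
The number $v_i$ is the share of the information in $z_i$ that is lost to rounding. Also let
$$
\rho=(2\pi)^{p/2}(\det Q)^{-1/2}\,p(\hat\theta\mid y).
$$
This quantity does not depend on the order of the observations. It is at most one, because the posterior is a mixture of Gaussians with covariance $Q^{-1}$.

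The same quantities supply an explicit tilt. Let $\ell_t(c,a)$ be the log-probability that $N(c,1/a)$ assigns to $I_t$.

> **Algorithm 1: Exact sampling of $\theta^*\sim p(\theta\mid y)$ with an explicit tilt.**
>
> 1. Compute $\hat\theta$. For each $t$, compute $m_t$, $e_t$, $a_t$, $Q_t^{-1}x_t$ and $\bar\ell_t=\max_c\{\ell_t(c,a_t)-e_tc\}$.
> 2. Set $\delta_0=0$. For $t=1,\ldots,n$:
>    - set $c_t=m_t-e_t/a_t+x_t'\delta_{t-1}$;
>    - draw $z_t\sim N(c_t,1/a_t)$ truncated to $I_t$;
>    - set $\delta_t=\delta_{t-1}+Q_t^{-1}x_t(z_t-m_t-x_t'\delta_{t-1})$.
> 3. Accept with probability $\prod_t\exp\{\ell_t(c_t,a_t)-e_tc_t-\bar\ell_t\}$. Otherwise return to step 2.
> 4. Draw $\theta^*\sim N_p(\hat\theta+\delta_n,Q^{-1})$.

Step 1 is done once. Beyond finding the mode, it takes $O(np^2+p^3)$ operations and $n$ scalar concave maximizations. Each proposal takes $O(np)$ operations and $n$ univariate draws. Let $\hat N$ denote the cost of Algorithm 1.

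**Theorem 1.** *Algorithm 1 samples exactly from $p(\theta\mid y)$. For every data set and every order of the observations,*
$$
\frac12\sum_{t=1}^n v_t\eta_t\;\le\;\log\frac N\rho\;\le\;\log\frac{\hat N}\rho\;\le\;\frac12\sum_{t=1}^n v_t\log\frac1{1-\eta_t}. \tag{3}
$$

The outer terms agree to first order in the leverages. Each observation contributes its missing information multiplied by its leverage at the time it is processed. The probability $p(y)$, typically exponentially small, does not appear.

**Example 3.** Botev (2017, Section 5.3) uses the positive orthant with all correlations equal to $1/2$ as a high-dimensional test case. This corresponds to $p=1$, $x_i=\Omega=1$ and $I_i=[0,\infty)$. Then $\eta_t=1/(t+1)$ and $p(\theta\mid y)=(n+1)\phi(\theta)\Phi(\theta)^n$. The mode satisfies $n\phi(\hat\theta)/\Phi(\hat\theta)=\hat\theta$, so
$$
\hat\theta\sim\sqrt{2\log n},\qquad p(\hat\theta\mid y)\sim\hat\theta\exp(-1),\qquad v_t=1-O(n^{-1}\log n).
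$$
Theorem 1 gives $1.05\sqrt{\log n}\le N\le1.31\sqrt{\log n}$ for all large $n$.

### 3.1 Ordering the observations

Early observations have the largest leverages, so (3) suggests starting with the smallest $v_i$. Let $N^{\rm best}$ be the minimum of $N$ over all $n!$ orders. Let $N^{\rm sort}$ be the cost of Algorithm 1 after sorting so that $v_1\le\cdots\le v_n$. Define
$$
Q(s)=\Omega+\sum_{i:\,v_i\le s}x_ix_i',\qquad B=\frac12\int_0^1\log\frac{\det Q}{\det Q(s)}\,ds,\qquad \Delta=\frac p2\{1+\log(1+\kappa)\},
$$
where $\kappa=\max_i x_i'\Omega^{-1}x_i$ is the largest prior variance of a linear predictor.

**Theorem 2.** *For every data set:*

*(a) $B-\Delta\le\log(N^{\rm best}/\rho)\le\log(N^{\rm sort}/\rho)\le B$.*

*(b) If the order is uniformly random and $\log\Sigma$ denotes the matrix logarithm, then*
$$
\Big|\,\mathbb E\log\frac N\rho-\frac12\sum_{i=1}^n v_i(\log\Sigma)_{ii}\Big|\le\Delta .
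$$

A single sort followed by Algorithm 1 is therefore within a factor $\exp(\Delta)$ of the best order combined with the best tilt. This factor depends only on $p$ and $\kappa$. Part (b) simplifies under Zellner's prior, and it allows $p$ to grow with $n$.

**Corollary 1.** *Let $\Omega=X'X/\psi$ with $\psi=n/p\ge1$. Suppose that the cell lengths are uniformly bounded and that $\max_i x_i'(X'X)^{-1}x_i=O(p/n)$. For a uniformly random order,*
$$
\mathbb E\log N=\tfrac12\operatorname{tr}(\hat F)\log(n/p)+O(p),\qquad \hat F=(X'X)^{-1}\sum_i v_ix_ix_i' .
$$

## 4 Large-sample cost and the role of the transformation

We now fix $p$, $g$ and $h$ and let $n\to\infty$. We write $U_n\asymp_PV_n$ when $\log(U_n/V_n)$ is bounded in probability.

**Assumption 1.** The pairs $(x_i,y_i)$ are iid from $P_0$, with $\|x_i\|\le M$ and $S=\mathbb E(xx')$ positive definite. The prior precision $\Omega=\Omega_n$ converges almost surely to a fixed positive definite matrix. There is a $\theta_0$ such that $\mathbb E(xe^0)=0$ and $\mathbb E\{(e^0)^2\}<\infty$. Here $x'\theta_0+e^0$ and $v^0$ denote the mean and variance of $N(x'\theta_0,1)$ truncated to $g(\mathcal A_y)$.

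The condition on $\Omega$ covers fixed priors and the choice $\Omega=X'X/n$ used by Kowal and Wu (2021). If model (1) is correct, the true coefficient satisfies the conditions on $\theta_0$. Otherwise $\mathbb E(xe^0)=0$ is the score equation of the Kullback–Leibler projection.

### 4.1 Growth rates under model misspecification

The fraction of missing information is
$$
F=S^{-1}\,\mathbb E(v^0xx'),
$$
and $0<\operatorname{tr}(F)<p$. Also let $S(s)=\mathbb E(xx'\,\mathbb I\{v^0\le s\})$.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) In the given order, $N\asymp_P\hat N\asymp_P n^{\operatorname{tr}(F)/2}$.*

*(b) We have $N^{\rm sort}\asymp_PN^{\rm best}$, and*
$$
\frac{\log N^{\rm best}}{\log n}\ \xrightarrow{P}\ \gamma=\frac12\int_0^1\{p-\operatorname{rank}S(s)\}\,ds .
$$
*If there are finitely many cells, then $\gamma>0$.*

For example, probit regression with $\theta_0=0$ has $v^0\equiv1-2/\pi$. Both exponents then equal $p(1/2-1/\pi)\approx0.18p$, so reordering does not improve the exponent. More generally, no ordering rule avoids polynomial growth for bounded or censored counts.

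### 4.2 The square-root threshold

With infinitely many cells, some observations locate their latent values almost exactly. The cost depends on how often they occur. Let $\epsilon\sim N(0,1)$ and define
$$
r_j=\operatorname{Var}\{\epsilon\mid\epsilon\in g(\mathcal A_j)\}^{-1/2},\qquad G_r=\bigcup_{j:\,r_j\ge r}g(\mathcal A_j),\qquad \Lambda(r)=-\log P(\epsilon\in G_r).
$$
The function $\Lambda$ depends only on the cells. With $\Lambda_n(r)=\min\{\Lambda(r),\log n\}$, put
$$
D_n=\int_1^\infty\frac{\Lambda_n(r)}{r^3}\,dr,\qquad R_n=\int_1^\infty\Big\{\frac{\Lambda_n(r)}{r^4}+\frac{\Lambda_n(r)^{1/2}}{r^3}\Big\}\,dr .
$$

**Theorem 4.** *Suppose that Assumption 1 holds and that the data follow (1) with coefficient $\theta_0$. Then*
$$
\log N^{\rm best}=pD_n+O_P(1+R_n).
$$
*If there are infinitely many cells, then $D_n=o(\log n)$ and $R_n=o(D_n)+O(1)$. For any collection of cells, $N^{\rm best}=O_P(1)$ if and only if*
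$$
\int_1^\infty\Lambda(r)\,r^{-3}\,dr<\infty. \tag{4}
$$
*The same statements hold for $N^{\rm sort}$.*

Boundedness of the cost is thus decided by the cells alone. It does not depend on the coefficients, the prior or the covariate distribution. We now evaluate the rate in the standard cases, with $\sigma$ restored.

**Corollary 2.** *Under the conditions of Theorem 4, consider unbounded counts with the Box–Cox transformation of Example 2. Then*
$$
N^{\rm best}\asymp_PN^{\rm sort}\asymp_P
\begin{cases}
1,&0\le\lambda<1/2,\\
(\log n)^{\nu p/4},&\lambda=1/2,\\
(\log n)^{p/4},&\lambda>1/2,
\end{cases}
\qquad \nu=1-\frac1{\sigma^4\sinh^2(\sigma^{-2})}.
$$
*For the rounded data of Example 1, the rate is $(\log n)^{p/4}$.*

At $\sigma=1$ we have $\nu\approx0.276$. The threshold can also be read from the distribution of the counts. For $\lambda>0$,
$$
-\log P(y\ge j)\sim \frac{j^{2\lambda}}{2\lambda^2\sigma^2}.
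$$
Within this family, the cost is bounded exactly when the tail of the counts decays more slowly than every geometric rate. Censoring the same counts at any fixed level makes the cost polynomial, by Theorem 3.

## 5 Conclusion

The cost of exact sampling for model (1) is governed by the information lost to rounding. In the given order, the average loss sets a polynomial rate. In the best order, the rate is set by the observations that lose the least, which produces the threshold at the square-root transformation. Sorting and Algorithm 1 attain the best rate in every case.

The lower bounds concern the sequential proposals in (2), with any tilt and order, and not other samplers such as rejection in the space of $\theta$. The constants in Section 4 may be exponential in $p$, and the finite-sample bounds are informative mainly when $n/p$ is large. The large-sample results assume bounded covariates and a fixed transformation. Finally, we have counted proposals in exact arithmetic and have not compared running times empirically.

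## Appendix A: Proofs and technical details

We begin with two univariate lemmas. The first collects classical facts. The sign of the third moment in its proof is a one-site case of the GHS inequality (see Ellis et al., 1976).

**Lemma 1.** *Truncate $N(0,1)$ to an interval $J\ne\mathbb R$ of length $w\in(0,\infty]$, and let $e$ be the mean.*

*(a) As $J$ is translated to the right, $e$ increases strictly. Its range is $\mathbb R$ if $w<\infty$, and $(0,\infty)$ or $(-\infty,0)$ if $J$ is a half-line. Hence the variance is a function $V(|e|,w)$. Moreover, $V<1$.*

*(b) $V$ is nonincreasing in $|e|$, and nondecreasing in $w$ on $(0,\infty)$.*

*(c) If $v(c)$ is the variance of $N(c,1)$ truncated to $J$, then $v$ is 2-Lipschitz and $v^{-1/2}$ is 1-Lipschitz.*

*Proof.* Let $f$ be the truncated density. Translating $J$ by $s$ is the same as tilting $f$ by $\exp(-sz)$ and then shifting by $s$. Under translation, the mean therefore has derivative $1-V$, and the variance has derivative equal to minus the third central moment.

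(a) The derivative of $e$ with respect to a finite endpoint $b$ is $f(b)|b-e|>0$. This gives strict monotonicity and $V<1$. The range follows because $e\in J$, and because $e\to0$ as a half-line exhausts $\mathbb R$. Reflection changes the sign of $e$ and preserves the variance.

(b) Suppose $e>0$, so that the left endpoint $l$ is finite. Put $k(u)=f(e+u)-f(e-u)$ for $u>0$. Then $k<0$ on $(0,e-l)$, $k\ge0$ beyond $e-l$, and $\int_0^\infty uk(u)\,du=0$. Hence the third central moment equals
$$
\int_0^\infty u\{u^2-(e-l)^2\}k(u)\,du\ge0,
$$
which proves the first claim.

Two bounded intervals with the same mean are nested, since the mean is strictly increasing in each endpoint. Let $f_1$ be the density on the inner interval $[l_1,u_1]$ and $f_2$ the density on the outer one. Then $(z-l_1)(z-u_1)\{f_2(z)-f_1(z)\}\ge0$ everywhere. Integration proves the second claim.

(c) A centered log-concave random variable $U$ satisfies $|\mathbb EU^3|\le2(\mathbb EU^2)^{3/2}$ (Bubeck and Eldan, 2015). Thus $|v'|\le2v^{3/2}\le2$, which gives both claims. ∎

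**Lemma 2.** *Let $\ell(c,a)$ be the log-probability of an interval $J\neq\mathbb R$ under $N(c,1/a)$. Let $m$ and $v$ be the mean and variance of $N(\hat c,1)$ truncated to $J$. Put $e=m-\hat c$ and $A(a)=\ell(\hat c,1)+\frac12e^2+\frac12\log a$. For all $c\in\mathbb R$ and $0<a\le1$,*
$$
\ell(c,a)+\frac a2(m-c)^2\ \ge\ A(a)+\frac v2(1-a), \tag{5}
$$
$$
\ell(c,a)+e(m-c)-\frac{e^2}{2a}\ \le\ A(a)+\frac v2\log\frac1a . \tag{6}
$$

*Proof.* Take $z\sim N(\hat c,1)$ truncated to $J$. By Jensen's inequality,
$$
\begin{aligned}
\ell(c,a)-\ell(\hat c,1)&=\log\mathbb E\Big[\sqrt a\exp\Big\{\frac{(z-\hat c)^2}2-\frac{a(z-c)^2}2\Big\}\Big]\\
&\ge\frac{\log a}2+\frac{v+e^2}2-\frac a2\{v+(m-c)^2\}.
\end{aligned}
$$
This is (5).

For (6), define
$$
u(c,a)=\ell(c,a)-\tfrac12\log a+e(m-c)-\frac{e^2}{2a}.
$$
Now let $z\sim N(c,1/a)$ truncated to $J$, and put $\xi=\sqrt a(z-c)$. Then $\xi$ is a standard normal truncated to a translate of $\sqrt aJ$, and
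$$
\partial_cu=\sqrt a\,\mathbb E\xi-e,\qquad \partial_c^2u=a(\operatorname{Var}\xi-1)<0,\qquad \partial_au=-\frac{\mathbb E\xi^2}{2a}+\frac{e^2}{2a^2}.
$$
By Lemma 1(a), the equation $\mathbb E\xi=e/\sqrt a$ has a unique solution $c(a)$. When $J$ is a half-line, $e$ has the required sign because $c(1)=\hat c$. This solution maximizes $u(\cdot,a)$ and is smooth by the implicit function theorem.

Let $w$ be the length of $J$. By Lemma 1(b),
$$
\frac d{da}u\{c(a),a\}=-\frac{V(|e|/\sqrt a,\sqrt a\,w)}{2a}\ge-\frac{V(|e|,w)}{2a}=-\frac v{2a}.
$$
Integrating over $[a,1]$ and using $u(\hat c,1)=\ell(\hat c,1)+e^2/2$ gives (6). ∎

*Proof (Theorem 1).* Up to a constant, the log-posterior is
$$
\mathcal L(\theta)=\sum_t\ell_t(x_t'\theta,1)-\tfrac12\theta'\Omega\theta .
$$
Its gradient vanishes at $\hat\theta$, which gives $X'e=\Omega\hat\theta$. Hence $\Sigma e=m$ and $m'\Sigma^{-1}m=\|e\|^2+\hat\theta'\Omega\hat\theta$.

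Bayes' rule gives $\rho\,p(y)=(\det\Omega/\det Q)^{1/2}\exp\mathcal L(\hat\theta)$, and $\prod_ta_t=\det\Omega/\det Q$. Let $A_t$ be as in Lemma 2 with $J=I_t$ and $\hat c=x_t'\hat\theta$. Then
$$
\log\{\rho\,p(y)\}=\sum_tA_t(a_t)-\tfrac12m'\Sigma^{-1}m. \tag{7}
$$
For any tilt, writing $c_t=\mu_t(z)+\tau_t$,
$$
\log w_\tau(z)=\sum_t\Big\{\ell_t(c_t,a_t)+\frac{a_t}2(z_t-c_t)^2\Big\}-\tfrac12z'\Sigma^{-1}z. \tag{8}
$$

*Lower bound.* Evaluate (8) at $z=m$, which is an interior point of $\mathcal C$. By (5) and (7), every $\tau$ satisfies
$$
\log w_\tau(m)\ge\log\{\rho\,p(y)\}+\tfrac12\sum_tv_t\eta_t .
$$

*Upper bound and exactness.* Take $\tau_t=m_t-\mu_t(m)-e_t/a_t$ and write $d=z-m$. Since $\mu_t$ is linear,
$$
c_t=m_t-e_t/a_t+\mu_t(d),\qquad z_t-c_t=d_t-\mu_t(d)+e_t/a_t .
$$
The recursion in Algorithm 1 computes $\delta_t=Q_t^{-1}\sum_{s\le t}x_sd_s$, so step 2 samples from this $q_\tau$. We also have
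$$
\sum_ta_t\{d_t-\mu_t(d)\}^2=d'\Sigma^{-1}d,\qquad z'\Sigma^{-1}z=m'\Sigma^{-1}m+2e'd+d'\Sigma^{-1}d .
$$
The quadratic terms in (8) therefore cancel, leaving
$$
\log w_\tau(z)=\sum_t\Big\{\ell_t(c_t,a_t)+e_t(m_t-c_t)-\frac{e_t^2}{2a_t}\Big\}-\tfrac12m'\Sigma^{-1}m. \tag{9}
$$

Let $\log\bar w$ be the result of maximizing each summand of (9) over $c_t\in\mathbb R$. Step 3 accepts with probability $w_\tau(z)/\bar w$. Thus the accepted $z$ has the required truncated normal law, and $\hat N=\bar w/p(y)\ge N$. Equations (6) and (7) give the last inequality in (3).

Finally, $Q^{-1}X'm=\hat\theta$. Hence $\hat\theta+\delta_n=Q^{-1}X'z$, and step 4 draws from $p(\theta\mid z)$. ∎

*Proof (Theorem 2).* Fix an order. Put $\tilde Q_t=\kappa\Omega+Q_t$ and $k_t=x_t'\tilde Q_{t-1}^{-1}x_t$. Then
$$
\eta_t\ge x_t'\tilde Q_t^{-1}x_t=k_t-\frac{k_t^2}{1+k_t}.
$$
Since $\kappa\Omega\succeq x_tx_t'$, the Sherman–Morrison formula gives
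$$
\frac{k_t^2}{1+k_t}\le\operatorname{tr}\{\kappa\Omega(\tilde Q_{t-1}^{-1}-\tilde Q_t^{-1})\}.
$$
The right side sums to at most $p$. For any weights $b_t\in[0,1]$, it follows that
$$
\sum_tb_t\eta_t\ge\sum_tb_tk_t-p. \tag{10}
$$

(a) Write $v_t=\int_0^1\mathbb I\{v_t>s\}\,ds$. In the sorted order, the sum of $\log(1/a_t)$ over $\{t:v_t>s\}$ telescopes to $\log\{\det Q/\det Q(s)\}$. The upper bound in (3) then equals $B$.

In an arbitrary order,
$$
\sum_tv_tk_t\ge\int_0^1\sum_{t:\,v_t>s}\log(1+k_t)\,ds .
$$
For fixed $s$, move all observations with $v_i\le s$ to the front and keep the others in their relative order. This can only decrease $k_t$ for the others, and their sum then telescopes. The integrand is therefore at least
$$
\log\frac{\det(\kappa\Omega+Q)}{\det\{\kappa\Omega+Q(s)\}}\ge\log\frac{\det Q}{\det Q(s)}-p\log(1+\kappa).
$$
Combining this with (10) and (3) gives $\log(N/\rho)\ge B-\Delta$ for every order.

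(b) Order the observations by independent uniform arrival times on $[0,1]$. Suppose that observation $i$ arrives at time $u$. The map $A\mapsto x_i'A^{-1}x_i$ is convex and decreasing on positive definite matrices. The conditional expectation of the value of $k_t$ attached to observation $i$ is thus at least
$$
x_i'\{(1+\kappa)\Omega+uX'X\}^{-1}x_i .
$$
By the spectral theorem, the integral of this expression over $u\in[0,1]$ is the $i$th diagonal entry of $\log\{\mathrm I_n+(\Sigma-\mathrm I_n)/(1+\kappa)\}$. Subtracting that matrix from $\log\Sigma$ leaves a positive semidefinite matrix with trace at most $p\log(1+\kappa)$. For weights $b_i\in[0,1]$ attached to the observations, (10) now yields
$$
\mathbb E\sum_tb_t\eta_t\ge\sum_ib_i(\log\Sigma)_{ii}-2\Delta. \tag{11}
$$
Taking $b=v$ in (11) and using (3) gives the lower bound.

For the upper bound, note that $\sum_t\log(1/a_t)=\operatorname{tr}\log\Sigma$ and $\log(1/a_t)\ge\eta_t$. Therefore
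$$
\sum_tv_t\log(1/a_t)\le\operatorname{tr}\log\Sigma-\sum_t(1-v_t)\eta_t .
$$
Apply (11) with $b=1-v$, and then (3). ∎

*Proof (Corollary 1).* Here $\log\Sigma=\log(1+\psi)\,X(X'X)^{-1}X'$ and $\kappa=O(1)$. Let $w$ bound the cell lengths and put $\bar v=V(0,w)<1$. By Lemma 1, $-\nabla^2\mathcal L\succeq(1-\bar v)Q$ everywhere. Integrating the resulting Gaussian bound on $\exp\mathcal L$ gives $(1-\bar v)^{p/2}\le\rho\le1$. The claim follows from Theorem 2(b). ∎

In the remaining proofs, $C$ denotes a constant that does not depend on $n$. The eigenvalues of $\Omega_n$ eventually lie in a fixed compact subset of $(0,\infty)$, and we work on this event.

**Lemma 3.** *Under Assumption 1, both $\|\hat\theta-\theta_0\|$ and $\max_i|v_i-v_i^0|$ are $O_P(n^{-1/2})$, and $\log\rho=O_P(1)$. Consequently, $\log N^{\rm best}$ and $\log N^{\rm sort}$ both equal $B+O_P(1)$.*

*Proof.* We have
$$
-n^{-1}\nabla^2\mathcal L(\theta)=n^{-1}\Big[\Omega+\sum_i\{1-\operatorname{Var}(z_i\mid y_i,\theta)\}x_ix_i'\Big].
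$$
By Lemma 1(c), this matrix is Lipschitz in $\theta$ with a fixed constant. At $\theta_0$ it converges to the positive definite matrix $\mathbb E\{(1-v^0)xx'\}$. Hence there are $c,\delta>0$ such that, with probability tending to one, $-\nabla^2\mathcal L\succeq cn\mathrm I_p$ within distance $2\delta$ of $\theta_0$.

Since $\nabla\mathcal L(\theta_0)=O_P(\sqrt n)$, concavity gives the rate for $\hat\theta$. Lemma 1(c) then gives the rate for the variances. Concavity also gives, with probability tending to one,
$$
\mathcal L(\hat\theta+u)-\mathcal L(\hat\theta)\le-\tfrac12cn\min(\|u\|^2,\delta\|u\|)\quad\text{for all }u.
$$
Integration shows that $1/p(\hat\theta\mid y)=O_P(n^{-p/2})$. As $\det Q\le Cn^p$, we obtain $1\le1/\rho=O_P(1)$. Finally, $\kappa\le C$, so Theorem 2(a) gives the last claim. ∎

*Proof (Theorem 3).* (a) By the law of the iterated logarithm, $\sum_{s\le t}x_sx_s'=tS+O(t^{2/3})$ almost surely. Hence $\eta_t$ and $\eta_t/(1-\eta_t)=x_t'Q_{t-1}^{-1}x_t$ both equal
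$$
t^{-1}x_t'S^{-1}x_t+O(t^{-4/3}),
$$
uniformly in $t\le n$, with an almost surely finite constant. The quantity $-\log(1-\eta_t)$ lies between them. By Lemma 3, both outer terms of (3) equal
$$
\frac12\sum_{t\le n}\frac{v_t^0\,x_t'S^{-1}x_t}t+O_P(1).
$$
The numerators are bounded and iid with mean $\operatorname{tr}(F)$. The sum therefore has mean $\operatorname{tr}(F)\log n+O(1)$ and bounded variance. Since $\log\rho=O_P(1)$, part (a) follows.

(b) Let $T_n^0(s)$ be $\log\{\det Q/\det Q(s)\}$ with each $v_i$ replaced by $v_i^0$. It is monotone in $s$ and lies in $[0,p\log n+C]$. By Lemma 3,
$$
2B=\int_0^1T_n^0(s)\,ds+O_P(n^{-1/2}\log n).
$$
For fixed $s$, the vectors $x_i$ with $v_i^0\le s$ lie almost surely in the range of $S(s)$. The strong law then gives $T_n^0(s)/\log n\to p-\operatorname{rank}S(s)$ almost surely. Fubini's theorem and dominated convergence yield the limit $\gamma$.

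With finitely many cells, $v^0$ is bounded below by some $v_{\min}>0$, because $x'\theta_0$ is bounded. Hence $\gamma\ge pv_{\min}/2$. ∎

*Proof (Theorem 4).* Let $b=M\|\theta_0\|+1$. With probability tending to one, $\max_i|x_i'\hat\theta|\le b$. On this event, Lemma 1(c) gives $|v_i^{-1/2}-r_{y_i}|\le b$ for all $i$.

*Step 1: removing the fitted values.* Define
$$
T_n(r)=\log\det Q-\log\det\Big(\Omega+\sum_{i:\,r_{y_i}\ge r}x_ix_i'\Big).
$$
This function is nondecreasing and vanishes for $r\le1$. Substituting $s=r^{-2}$ in $B$ gives
$$
\int_1^\infty T_n(r-b)\,r^{-3}dr\le B\le\int_1^\infty T_n(r+b)\,r^{-3}dr .
$$
After shifting the variable of integration,
$$
\Big|B-\int_1^\infty T_n(r)\,r^{-3}dr\Big|\le C\int_1^\infty T_n(r)\,r^{-4}dr. \tag{12}
$$

*Step 2: comparing probabilities.* Let $P_-(r)$ and $P_+(r)$ be the infimum and supremum of $P(c+\epsilon\in G_r)$ over $|c|\le b$. Suppose that a set $G$ has $P(\epsilon\in G)=\exp(-t^2/2)$ with $t>|c|>0$. Hölder's inequality with exponent $k=t/|c|$ gives
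$$
P(c+\epsilon\in G)\le P(\epsilon\in G)^{1-1/k}\exp\{(k-1)c^2/2\}=\exp\{-(t-|c|)^2/2\}.
$$
The roles of the two Gaussians can be exchanged. So, whenever $G_r$ is nonempty, $\{-2\log P_\pm(r)\}^{1/2}$ lies within $b$ of $\{2\Lambda(r)\}^{1/2}$. Also, $\log(1+nP)$ is within $\log2$ of $\log n-\min(\log n,-\log P)$. Hence, for all $r$,
$$
\big|\log\{1+nP_\pm(r)\}-\log n+\Lambda_n(r)\big|\le C\{1+\Lambda_n(r)^{1/2}\}. \tag{13}
$$

*Step 3: the random determinants.* Let $W_r=\mathrm I_p+\sum_{i:\,r_{y_i}\ge r}x_ix_i'$. Let $\zeta_n(r)$ be the distance from $\log\det W_r$ to the interval
$$
[\,p\log(1+nP_-),\ p\log(1+nP_+)\,].
$$
We claim that $\mathbb E\zeta_n(r)\le C$, uniformly in $n$ and $r$.

If $K$ is the number of terms in the sum, then $\log\det W_r\le p\log(1+M^2K)$ and $\mathbb EK\le nP_+$. Since $\log u\le u$, the expected excess above the interval is at most $p(1+M^2)$.

For the deficit, we may assume $k=nP_->0$. Retain each term independently with probability $P_-/P(z_i\in G_r\mid x_i)$. The retained sum $U$ satisfies $\mathbb EU=kS$ and $\mathbb E\|U-kS\|_F^2\le kM^4$. By Chebyshev's inequality, $U\succeq kS/2$ except with probability at most $C/k$. The deficit is at most $C$ when $U\succeq kS/2$, and it never exceeds $p\log(1+k)$. Since $\log(1+k)\le k$, the claim follows.

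Replacing $\Omega$ by $\mathrm I_p$ changes each log-determinant by at most $C$, and $\log\det Q=p\log n+O_P(1)$. Together with (13), this gives
$$
|T_n(r)-p\Lambda_n(r)|\le C\Lambda_n(r)^{1/2}+\zeta_n(r)+O_P(1),
$$
where the last term does not depend on $r$. By Markov's inequality, $\int_1^\infty\zeta_n(r)r^{-3}dr=O_P(1)$. Substitution in (12) yields $B=pD_n+O_P(1+R_n)$, and Lemma 3 gives the stated expansion.

*Step 4: consequences.* A cell of length $w$ has $r_j\ge2/w$. A cell at distance $t>0$ from the origin has $r_j\ge t/\sqrt2$, because the excess of $|\epsilon|$ over $t$ within that cell is stochastically smaller than an exponential variable of rate $t$.

Infinitely many disjoint cells must include arbitrarily short or arbitrarily distant ones. In that case $\Lambda(r)<\infty$ for every $r$, and dominated convergence gives $D_n=o(\log n)$. For every $r_0>1$, splitting the first integral in $R_n$ at $r_0$ and applying Cauchy–Schwarz to the second gives
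$$
R_n\le\Lambda(r_0)+D_n/r_0+D_n^{1/2}.
$$
Hence $R_n=o(D_n)+O(1)$. Since $D_n$ increases to the integral in (4), the criterion follows.

With finitely many cells, $\Lambda(r)=\infty$ for large $r$, so (4) fails. In that case $N^{\rm best}$ diverges by Theorem 3(b). ∎

*Proof (Corollary 2).* After division by $\sigma$, cell $j\ge1$ is $[t_j,t_j+w_j)$, where $t_j=g(j)/\sigma$ and $w_j=t_{j+1}-t_j$.

Suppose $\lambda<1/2$. Then $r_j\ge2/w_j\ge2\sigma j^{1-\lambda}$, so $G_r$ contains all cells with $j\ge Cr^{1/(1-\lambda)}$. It follows that $\Lambda(r)=O(r^{2\lambda/(1-\lambda)})$ for $\lambda>0$, and $\Lambda(r)=O(\log^2r)$ for $\lambda=0$. Since $2\lambda/(1-\lambda)<2$, condition (4) holds.

Suppose $\lambda\ge1/2$. Given that $\epsilon$ lies in cell $j\ge2$, the variable $U=t_j(\epsilon-t_j)$ has density proportional to
$$
\exp\{-u-u^2/(2t_j^2)\},\qquad 0\le u\le t_jw_j .
$$
A unit exponential variable truncated to $[0,\beta]$ has variance $1-(\beta/2)^2/\sinh^2(\beta/2)$. If $\lambda=1/2$, then $t_jw_j=2/\sigma^2+O(1/t_j)$. If $\lambda>1/2$, then $t_jw_j$ grows like a positive power of $t_j$. Hence
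$$
\operatorname{Var}U=\nu_\lambda+O(1/t_j),\qquad r_j=t_j/\sqrt{\nu_\lambda}+O(1),
$$
where $\nu_{1/2}=\nu$ and $\nu_\lambda=1$ for $\lambda>1/2$.

Put $\delta=\min(1,1/\lambda)$, so that $w_j=O(t_j^{1-\delta})$. For large $r$, the set $G_r$ lies between the two half-lines with left endpoints $\sqrt{\nu_\lambda}\,r\pm Cr^{1-\delta}$. The Gaussian tail estimate gives
$$
\Lambda(r)=\tfrac12\nu_\lambda r^2+O(r^{2-\delta}).
$$
Therefore $R_n=O(1)$ and
$$
D_n=\int_1^\infty\min\{\tfrac12\nu_\lambda r^2,\log n\}\,r^{-3}dr+O(1)=\frac{\nu_\lambda}4\log\log n+O(1).
$$
Theorem 4 gives the stated rates. For rounded data, the calculation for $\lambda=1$ applies to each tail, and again $\Lambda(r)=r^2/2+O(r)$. ∎
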